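# Multiplayer Information Asymmetric Lipschitz Bandits with Trembling Hands

Claude

*Autonomous unpublished manuscript*

## Abstract

Chang and Karthik showed that $M$ cooperating players with actions in $[0,1]^d$ and a common reward match the single-player Lipschitz regret without seeing each other's actions. Their players infer what they cannot observe, which requires exact execution of every action. We determine how far this extends when each action is perturbed by independent noise with a bounded density. Players who see all the actions then have regret $\tilde\Theta(\sqrt T)$. If each player sees only its own action, the optimal regret in the worst case over densities is
$$\tilde\Theta\Big(T^{\frac{(M-1)d+1}{(M-1)d+2}}\Big),$$
for both common and independent rewards. The lower bound holds for a fixed noise of arbitrarily small support, and it survives shared randomness and polynomially many bits of free communication. Hidden actions also cost a power of $T$ under uniform noise on a ball. For common rewards, we characterize the noise laws under which they never do.

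## 1 Introduction

In a stochastic bandit problem, a learner repeatedly picks an action and receives a random reward with an unknown mean. Its regret is the expected reward lost relative to the best fixed action. In a Lipschitz bandit, the actions form a metric space and nearby actions have similar means. For one player on $[0,1]^d$, the optimal regret has order $T^{(d+1)/(d+2)}$ up to logarithms [14, 15].

Chang and Karthik [7] introduced a multiplayer version in which each of $M$ players controls $d$ coordinates of a joint action. The players lack each other's actions (Problem A), each other's rewards (Problem B), or both (Problem C). For Problems A and B they obtain the exponent $(Md+1)/(Md+2)$, which is optimal even for one player who controls and sees everything. In particular, hiding the actions costs nothing. The reason is that players who run one deterministic rule on the same rewards can compute each other's actions.

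This argument is delicate in a continuous space, because a device that aims at a point of $[0,1]^d$ usually lands only near it. Borrowing a term from Selten [21], we call the error a *tremble*. A player may measure its own tremble afterwards, but its teammates cannot compute it. The mean reward remains a Lipschitz function of the aims, so the upper bound of [7] for Problem A still applies. We ask how far that bound can now be improved, and whether the team can still keep up with a single player.

**Our contribution.** We find the optimal regret exponent for all three problems, in the worst case over bounded tremble densities. Regret is measured against the best fixed aim.

| Setting | Upper bound stated in [7], exact actions | Optimal exponent with trembles |
|---|---|---|
| Problem A | $\frac{Md+1}{Md+2}$ | $\frac{(M-1)d+1}{(M-1)d+2}$ |
| Problem B | $\frac{Md+1}{Md+2}$ | $\frac12$ |
| Problem C | $\frac{2Md+1}{2Md+2}$ | $\frac{(M-1)d+1}{(M-1)d+2}$ |

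With visible actions the dimension disappears from the exponent. With hidden actions, exactly one player's share of the dimension can be removed, and the exponent tends to $1$ as the team grows. More precisely, we prove the following.

- Suppose the players sit in rooms and see the actions in their own room. Let $k$ players be outside the largest room. Then regret $\tilde O(T^{(kd+1)/(kd+2)})$ is attainable for every bounded density (Theorem 6).
- This rate is optimal up to logarithms, for common rewards and for Problem C. Every smooth density is within a factor $1\pm\varepsilon$ of one that forces it, even if the players may broadcast $T^{1/(kd+2)}/\log T$ bits for free (Theorem 4).
- For uniform trembles on a ball, Problems A and C are polynomially harder than Problem B whenever $(M-1)d\ge2$. Two players in the plane already have regret $\Omega(T^{4/7})$ (Theorem 3).
- A Fourier condition decides, for each density, whether Problem A has exponent $1/2$ for all team sizes (Theorem 5).

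The main difficulty is in the lower bound. The players *jointly* hold enough data for regret $\tilde O(\sqrt T)$, so the usual comparison of the full history with a flat instance cannot work. We compare instead with an artificial process that each room, taken alone, cannot distinguish from the flat instance. A hypercontractive inequality then shows that adaptive play cannot exploit the correlations between rooms.

### 1.1 Related Works

**Lipschitz Bandits.** Fixed and adaptive discretization are analyzed in [14] and [15], and recent instance-dependent bounds appear in [19]. The closest single-player work is by Krishnamurthy, Langford, Slivkins and Zhang [16]. Their smoothed regret is our regret for a learner who sees the entire perturbed action. They obtain $\tilde O(\sqrt T)$ by importance weighting and the policy elimination method of [9]. Our subroutine `Refine` adapts this method, so the rate for Problem B is essentially theirs. Best-arm identification with noisy actuation is studied in [13].

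**Multiplayer works.** The three information structures come from the finite-armed papers [6, 8]. Parada, Zhao and Chang [18] extend [7] to an unknown Lipschitz constant, and [5] treats Lipschitz bandits with collisions. Both assume exact execution and obtain single-player exponents. Bubeck and Budzinski [4] study the price of silent coordination in a two-player collision model, where it is at most logarithmic. We know of no earlier lower bound above $\sqrt T$ for the model studied here. Our algorithm uses two existing ideas: signalling through the bandit feedback [3], and nesting one learner inside another [12].

**Hypercontractivity.** Tensorization of hypercontractive inequalities for correlated sources is classical [1]. Beigi and Gohari [2] extended it to adaptive use of no-signalling boxes; see also [20]. Lemma 8 is a multiparty statement of this kind, which we prove directly. We combine it with the Hoeffding decomposition [11] and the standard rectangle property of communication protocols. The communication needed to estimate a correlation from split samples is studied in [10].

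## 2 Preliminary

There are $M\ge2$ players and $T\ge3$ rounds. A *tremble density* is a bounded probability density $\phi$ supported in $[-\frac12,\frac12]^d$. In round $t$, player $i$ chooses an *aim* $x_{i,t}\in[0,1]^d$, and its *action* is
$$a_{i,t}=x_{i,t}+\xi_{i,t},$$
where the $\xi_{i,t}$ are independent with density $\phi$.

Rewards lie in $[0,1]$. Given the past and the joint action $a_t$, their law depends only on $a_t$ and has mean $\mu(a_t)$. The unknown function $\mu:\mathbb R^{Md}\to[0,1]$ satisfies
$$|\mu(a)-\mu(a')|\le L\|a-a'\|_\infty,\qquad L>0.$$
Another norm would change only constants. The value of a joint aim is $g(x)=\mathbb E\,\mu(x+\xi)$, which is also $L$-Lipschitz. The regret is
$$R_T=T\max_{x\in[0,1]^{Md}}g(x)-\sum_{t=1}^T\mathbb E\,g(x_t).$$
Setting $\xi=0$ would give the model of [7]. After each round, the players observe the following.

**Problem A.** Each player sees its own action and a reward common to all players.

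**Problem B.** Each player sees all the actions and its own independent copy of the reward.

**Problem C.** Each player sees its own action and its own independent copy of the reward.

To treat these together, partition the players into *rooms* $G_1,\dots,G_n$, and let each player see the actions in its room. Write
$$m=\max_r|G_r|,\qquad k=M-m.$$
Problems A and C have $k=M-1$, and Problem B has $k=0$.

The players know $\phi,L,T$ and the rooms. They agree on a strategy beforehand and may share random bits. Let $R_T^*$ be the infimum over strategies of the worst-case regret. Constants $c,C$, and those in $O(\cdot)$, may depend on $M,d,L,\phi$ but not on $T$.

Our lower bounds also allow a *board of $b$ bits*. Before each round, the players take turns appending possibly empty bit strings to a public board, which accepts $b$ bits in total. Everyone sees the author and the time of each bit. The minimax regret with a board is $R^*_{T,b}\le R_T^*$.

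In every setting, $R_T^*\ge c\sqrt T$. To see this, take Bernoulli rewards with means $\frac12\pm\eta(a^{(1)}-\frac12)$ on the reachable actions, where $a^{(1)}$ is the first coordinate. The two suboptimality gaps of any aim sum to $\eta$. The two laws of the full history have divergence $O(T\eta^2)$. Pinsker's inequality with $\eta=c/\sqrt T$ gives the claim.

We write $|\cdot|$ for the Euclidean norm and $\hat\phi(\nu)=\int\phi(x)e^{-2\pi\mathrm i\nu\cdot x}dx$.

## 3 Lower Bounds

Throughout this section, either the reward is common and the rooms are arbitrary, or we are in Problem C. In both cases each room receives one reward per round.

### 3.1 From a Test Function to Regret

Our instances are products of shifted copies of one function $\psi$. A player who sees an action can correlate the reward with $\psi$. For a hidden action, only the blurred function $\Psi$ below is available. The lemma shows that no adaptive strategy escapes this restriction.

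**Lemma 1.** *Let $\psi:\mathbb R^d\to[-1,1]$ be Lipschitz and let $\Psi(x)=\mathbb E\,\psi(x+\xi_{1,1})$. Suppose that $H:=\Psi(0)=\sup|\Psi|>0$ and that, for all $x\in\mathbb R^d$,*
$$\int_{[0,1]^d}\psi(x-\theta)^2d\theta\le V,\qquad\int_{[0,1]^d}\Psi(x-\theta)^2d\theta\le W,$$
*where $W\le\min\{V,H^2/64\}$. If $\eta>0$ satisfies*
$$M\eta\operatorname{Lip}(\psi)\le L,\qquad16M^3(b+1)\,\eta\log(3MT)\le1,\qquad T\eta^2V^mW^k\le(32M)^{-2},\tag{1}$$
*then $R^*_{T,b}\ge T\eta H^M/8$.*

**Proof.** Draw $\theta$ uniformly from $[0,1]^{Md}$ and use Bernoulli rewards with mean
$$\mu_\theta(a)=\frac12+\frac\eta2\prod_{i=1}^M\psi(a_i-\theta_i).$$
This function is $L$-Lipschitz by (1). We bound the regret averaged over $\theta$, so we may fix all random bits and assume the strategy is deterministic.

*Step 1: the outcome of a round.* Encode a reward $Y$ by the sign $\sigma=2Y-1$. Define the outcome $o=(o_0,o_1,\dots,o_n)$ of a round as follows.

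- With a common reward, $o_0=\sigma$ and $o_r=(\xi_i)_{i\in G_r}$.
- In Problem C, $o_0$ is constant and $o_i=(\xi_i,\sigma_i)$.

The outcomes determine the whole game. The behavior of room $r$ depends only on the board and on the past values of $(o_0,o_r)$.

Let $\rho$ be the law of $o$ when $\mu\equiv\frac12$. Its $n+1$ components are independent. Put $P_0=\rho^{\otimes T}$, and let $P_\theta$ be the law of the outcomes under $\mu_\theta$. Under $P_\theta$, given a past that leads to the aim $x$, the next outcome has $\rho$-density
$$1+f=1+\eta\sigma U\qquad\text{or}\qquad1+f=\prod_{i=1}^M(1+\eta\sigma_iU)$$
in the two cases, where $U=\prod_i\psi(x_i+\xi_i-\theta_i)$. In both cases $|f|\le2M\eta\le\frac12$. Writing $\sigma^{(r)}$ for the sign seen by room $r$, we also have
$$\mathbb E_\rho[f\mid o_0,o_r]=\eta\,\sigma^{(r)}\prod_{i\in G_r}\psi(x_i+\xi_i-\theta_i)\prod_{i\notin G_r}\Psi(x_i-\theta_i).\tag{2}$$

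*Step 2: the comparison process.* We remove from $f$ everything that a single room can detect. Let
$$f_0=\mathbb E_\rho[f\mid o_0],\qquad f_r=\mathbb E_\rho[f\mid o_0,o_r]-f_0,\qquad h=f-f_0-\sum_{r=1}^nf_r.$$
Then $|h|\le8M^2\eta<1$. By independence, $\mathbb E_\rho[h\mid o_0,o_r]=0$ for every $r\ge1$. So $1+h$ is a probability density. Let $Q_\theta$ be the law of the outcomes when the same strategy is used and $1+h$ replaces $1+f$ in every round.

The functions $f_0,\dots,f_n$ are orthogonal in $L^2(\rho)$. Put $v(x)=\mathbb E\,\psi(x+\xi_{1,1})^2$. By (2),
$$\|f-h\|_2^2\le\sum_{r=1}^n\|f_0+f_r\|_2^2=\eta^2\sum_{r=1}^n\prod_{i\in G_r}v(x_i-\theta_i)\prod_{i\notin G_r}\Psi(x_i-\theta_i)^2.\tag{3}$$

*Step 3: under $Q_\theta$, the aims do not find $\theta$.* A transcript $\tau$ lists the round, author and value of each bit on the board. The number of transcripts is at most $\mathcal N=(3MT)^b$. Put $\lambda=8M^3\eta$. By (1),
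$$\lambda\le\tfrac12,\qquad(\mathcal NT)^\lambda\le e^{1/2}<2.\tag{4}$$
Let $w_i:\mathbb R^d\to[0,1]$ satisfy $\int_{[0,1]^d}w_i(x-\theta_i)d\theta_i\le\bar w_i$ for all $x$. We claim that for every $t$,
$$\mathbb E_\theta\,\mathbb E_{Q_\theta}\prod_iw_i(x_{i,t}-\theta_i)\le\mathcal N^\lambda\Big(\prod_i\bar w_i\Big)^{1-\lambda}.\tag{5}$$

Call the product on the left $F_\theta$, and fix $\tau$. Run the strategies of room $r$ on its sequence of pairs $(o_0,o_r)$, showing it the board prescribed by $\tau$. This produces aims $x^\tau_{i,t}$ for $i\in G_r$. Let $I_r^\tau$ indicate that, at every turn, the members of the room would write exactly what $\tau$ attributes to them.

By induction over the turns, the true transcript is $\tau$ if and only if all $I_r^\tau=1$. In that case $x_{i,t}=x_{i,t}^\tau$. Hence
$$F_\theta\mathbf 1_\tau=\prod_{r=1}^n\Big(I_r^\tau\prod_{i\in G_r}w_i(x^\tau_{i,t}-\theta_i)\Big),$$
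and the $r$th factor depends only on the pairs $(o_0,o_r)$. Lemma 8 in the appendix, followed by Hölder's inequality, gives
$$\mathbb E_{Q_\theta}F_\theta\le\sum_\tau\big(\mathbb E_{P_0}F_\theta\mathbf 1_\tau\big)^{1-\lambda}\le\mathcal N^\lambda\big(\mathbb E_{P_0}F_\theta\big)^{1-\lambda}.$$
Since $P_0$ does not depend on $\theta$, we have $\mathbb E_\theta\mathbb E_{P_0}F_\theta\le\prod_i\bar w_i$. Jensen's inequality now gives (5).

*Step 4: $Q_\theta$ is close to $P_\theta$.* The Kullback–Leibler divergence from $(1+h)\rho$ to $(1+f)\rho$ is at most
$$\int\frac{(f-h)^2}{1+f}\,d\rho\le2\|f-h\|_2^2.$$
The chain rule sums these one-round divergences in expectation under $Q_\theta$. We apply (5) to each term of (3), taking $\bar w_i=V$ for $v$ and $\bar w_i=W$ for $\Psi^2$. Since $W\le V$ and $|G_r|\le m$,
$$\begin{aligned}\mathbb E_\theta\operatorname{KL}(Q_\theta\|P_\theta)&\le2MT\eta^2\mathcal N^\lambda(V^mW^k)^{1-\lambda}\\&\le2M(\mathcal NT)^\lambda(T\eta^2V^mW^k)^{1-\lambda}\le\tfrac18.\end{aligned}$$
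The last step uses (1) and (4). By the inequalities of Pinsker and Jensen, $\mathbb E_\theta\operatorname{TV}(Q_\theta,P_\theta)\le\frac14$.

*Step 5: the regret.* Put
$$s_t=\prod_i\frac{\Psi(x_{i,t}-\theta_i)}H\in[-1,1],\qquad S=\frac1T\sum_ts_t^2\in[0,1].$$
By (5) with $w_i=\Psi^2/H^2$, we have $\mathbb E_\theta\mathbb E_{Q_\theta}S\le2\cdot64^{-1/2}=\frac14$. Step 4 then gives $\mathbb E_\theta\mathbb E_{P_\theta}S\le\frac12$.

The aim $\theta$ is optimal for $\mu_\theta$, and the gap in round $t$ is
$$\tfrac12\eta H^M(1-s_t)\ge\tfrac14\eta H^M(1-s_t^2).$$
Summing over $t$ and taking expectations proves the lemma. ∎

A good test function is the part of $\phi$ in one frequency band. Let $A_\ell=\{\nu:2^\ell\le|\nu|<2^{\ell+1}\}$.

**Lemma 2.** *Suppose that, for some $s,q\ge0$,*
$$|\hat\phi(\nu)|^2\le C|\nu|^{-d-s}\ \text{ for }\nu\ne0,\qquad\int_{A_\ell}|\hat\phi|^2\ge c\,2^{-\ell s}\ell^{-q}\ \text{ for all large }\ell.$$
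*Let $D=(d+s)k+sM+2$. Then for all large $T$ and all $b\le T^{1/D}/\log T$,*
$$R^*_{T,b}\ge c\,T^{\frac{(d+s)k+1}D}(\log T)^{-qM}.$$

**Proof.** Choose $\omega=2^\ell$ with $T^{1/D}\le\omega<2T^{1/D}$. Fix a smooth even function $\zeta:\mathbb R^d\to[0,1]$ that equals $1$ on $A_0$ and vanishes outside $\{\frac12\le|\nu|\le4\}$. Define $\psi$ by
$$\hat\psi(\nu)=c_0\,\hat\phi(\nu)\zeta(\nu/\omega),\qquad c_0=\big(\|\phi\|_\infty\|\hat\zeta\|_1\big)^{-1}.$$
Thus $\psi$ is $c_0$ times the convolution of $\phi$ with $\omega^d\hat\zeta(\omega\,\cdot)$. It is real, $|\psi|\le1$, and $\operatorname{Lip}(\psi)\le C\omega$.

Put $\mathcal E=\int|\hat\phi(\nu)|^2\zeta(\nu/\omega)d\nu$. The hypotheses give $c\,\omega^{-s}\ell^{-q}\le\mathcal E\le C\omega^{-s}$. Since $\hat\Psi=c_0|\hat\phi|^2\zeta(\cdot/\omega)\ge0$, we have $H=\Psi(0)=\sup|\Psi|=c_0\mathcal E$. By Plancherel's identity we may take
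$$V=c_0^2\mathcal E,\qquad W=Cc_0^2\mathcal E\,\omega^{-d-s}.$$
Both $W/V$ and $W/H^2$ tend to zero as $T\to\infty$.

Take $\eta=c_1/\omega$. The left sides of the first two conditions in (1) are $O(c_1)$. The left side of the third is $O(c_1^2T\omega^{-D})=O(c_1^2)$. So (1) holds for a small constant $c_1$, and Lemma 1 gives $R^*_{T,b}\ge cT\omega^{-1-sM}\ell^{-qM}$. ∎

### 3.2 Uniform Trembles

We first consider a tremble with no special structure.

**Theorem 3.** *Let $\phi$ be uniform on the Euclidean ball of radius $r_0\in(0,\frac12]$ about the origin. For all large $T$,*
$$R_T^*\ge c\,T^{\frac{(d+1)k+1}{(d+1)k+M+2}}.$$

The exponent exceeds $\frac12$ exactly when $kd>m$. In Problems A and C it equals $4/7$ for $(M,d)=(2,2)$ and $5/9$ for $(M,d)=(3,1)$. It tends to $1$ as $d\to\infty$.

**Proof.** The classical Bessel asymptotics [22, Chapter VIII] give
$$\hat\phi(\nu)=c|\nu|^{-(d+1)/2}\Big(\cos\big(2\pi r_0|\nu|-\tfrac{(d+1)\pi}4\big)+O(|\nu|^{-1})\Big).$$
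Integration in polar coordinates gives $\int_{A_\ell}|\hat\phi|^2\ge c2^{-\ell}$ for large $\ell$. Apply Lemma 2 with $s=1$ and $q=0$. ∎

### 3.3 Worst-Case Trembles

Lemma 2 is strongest when $s=0$. This calls for a bounded density whose energy is spread evenly within each frequency band. Quadratic chirps are the classical examples of bounded functions with flat spectra, so we add one at every scale.

**Theorem 4.** *Let $\phi_0$ be any $C^\infty$ tremble density and let $\varepsilon>0$. There is a continuous tremble density $\phi$ with $|\phi-\phi_0|\le\varepsilon\phi_0$ such that, for every $M$, every setting of this section, and all large $T$,*
$$R^*_{T,b}\ge c\,T^{\frac{kd+1}{kd+2}}(\log T)^{-4M}\qquad\text{whenever }b\le T^{\frac1{kd+2}}/\log T.$$

**Proof.** Choose $r_0>0$ and a nonzero smooth function $\chi$ with $0\le\chi\le\phi_0$, supported in $\{\frac54r_0\le|x|\le\frac74r_0\}$. Put
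$$\chi_\ell(x)=\chi(x)\cos\big(\pi2^\ell|x|^2/r_0\big),\qquad\phi=\frac1Z\Big(\phi_0+\delta\sum_{\ell\ge1}\ell^{-2}\chi_\ell\Big),$$
where $Z$ normalizes the integral. The series converges uniformly, and its modulus is at most $2\phi_0$. For a small fixed $\delta>0$, the function $\phi$ is therefore a continuous density with $|\phi-\phi_0|\le\varepsilon\phi_0$. We need three estimates.

(a) *$|\hat\chi_\ell|\le C2^{-\ell d/2}$ everywhere.* The Fourier transform of $e^{\pm\pi\mathrm i\beta|x|^2}$ has constant modulus $\beta^{-d/2}$. Multiplying by $\chi$ convolves this transform with $\hat\chi\in L^1$.

(b) *$|\hat\chi_\ell(\nu)|\le C(2^\ell+|\nu|)^{-d-1}$ for $\nu\notin A_\ell$.* The relevant phases are $\pm\pi2^\ell|x|^2/r_0-2\pi\nu\cdot x$. On the support of $\chi$ we have $|2^\ell x/r_0|\in[\frac542^\ell,\frac742^\ell]$, so their gradients have length at least $c(2^\ell+|\nu|)$. Their second derivatives are constants of size $O(2^\ell)$. Integrating by parts $d+1$ times gives the bound.

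(c) *$\int_{A_\ell}|\hat\chi_\ell|^2\to\frac12\|\chi\|_2^2$.* We have
$$\|\chi_\ell\|_2^2=\tfrac12\|\chi\|_2^2+\tfrac12\int\chi^2\cos(2\pi2^\ell|x|^2/r_0)\,dx.$$
The last integral tends to zero by the argument for (a). By (b), the energy of $\hat\chi_\ell$ outside $A_\ell$ also tends to zero.

By (b) and the smoothness of $\phi_0$,
$$\hat\phi=Z^{-1}\delta\,\ell^{-2}\hat\chi_\ell+O(2^{-\ell(d+1)})\quad\text{on }A_\ell.$$
Now (a) gives $|\hat\phi(\nu)|^2\le C|\nu|^{-d}$, and (c) gives $\int_{A_\ell}|\hat\phi|^2\ge c\ell^{-4}$ for large $\ell$. Apply Lemma 2 with $s=0$ and $q=4$. ∎

### 3.4 When Hidden Actions Are Free (Problem A)

We can also identify the densities for which a team of any size keeps the single-player exponent, as it does in [7]. Define
$$\Lambda_\delta=\big\{\nu\in\tfrac14\mathbb Z^d:\|\nu\|_\infty\le1/\delta,\ |\hat\phi(\nu)|\ge\delta\big\},\qquad\alpha=\limsup_{\delta\to0}\frac{\log|\Lambda_\delta|}{\log(1/\delta)}.$$
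For example, every $C^\infty$ density has $\alpha=0$.

**Theorem 5.** *In Problem A, $R_T^*=T^{1/2+o(1)}$ holds for every $M$ if and only if $\alpha=0$. If $\alpha>0$, then*
$$\limsup_{T\to\infty}\frac{\log R_T^*}{\log T}\ge\frac{(1+\alpha)(M-1)}{2M+\alpha(M-1)},$$
*which exceeds $\frac12$ as soon as $\alpha(M-1)>2$.*

**Proof.** Suppose $\alpha>0$. Fix $\beta\in(0,\alpha)$, and let $\delta\to0$ along a sequence with $|\Lambda_\delta|\ge\delta^{-\beta}$. Take
$$\psi(a)=\frac\delta{|\Lambda_\delta|}\sum_{\nu\in\Lambda_\delta}\frac{e^{2\pi\mathrm i\nu\cdot a}}{\hat\phi(-\nu)},\qquad\text{so that}\qquad\Psi(x)=\frac\delta{|\Lambda_\delta|}\sum_{\nu\in\Lambda_\delta}e^{2\pi\mathrm i\nu\cdot x}.$$
The set $\Lambda_\delta$ is symmetric, so $\psi$ is real. Also $|\psi|\le1$, $\operatorname{Lip}(\psi)\le C/\delta$, and $H=\delta$. We may take $V=1$ and, by Parseval's identity on $[0,4]^d$, $W=4^d\delta^{2+\beta}$.

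For small $\delta$, Lemma 1 applies with $b=0$, $\eta=c\delta$ and $T=\lfloor\delta^{-2M-\beta(M-1)}\rfloor$. It gives $R_T^*\ge cT\delta^{M+1}$. Letting $\beta\uparrow\alpha$ proves the stated bound.

Now suppose $\alpha=0$. Reflect $\mu$ across the faces of $[-\frac12,\frac32]^{Md}$ to make it $4$-periodic. This preserves both $g$ and the Lipschitz constant. The Fejér mean of degree $T^2$ in each coordinate is uniformly within $O(1/T)$ of $\mu$. It has $O(T^{2Md})$ coefficients, each of modulus at most $1$.

Averaging over the trembles multiplies the coefficient at $(\nu_1,\dots,\nu_M)$ by $\prod_i\hat\phi(-\nu_i)$. Put $\delta=T^{-2Md-1}$. Deleting all terms with some $\nu_i\notin\Lambda_\delta$ costs another $O(1/T)$. Hence $g$ is uniformly within $O(1/T)$ of a known linear space of dimension at most $|\Lambda_\delta|^M=T^{o(1)}$.

Every player runs the deterministic algorithm of Lemma 9 on a grid of joint aims with mesh $1/T$, using only the common rewards. As in [7], they all choose the same joint aim. The regret is $T^{1/2+o(1)}$, which matches the lower bound in Section 2. ∎

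## 4 A Matching Algorithm

We now attain the exponent of Theorem 4 for every tremble density. The algorithm is deterministic and uses no board. It works for any rooms and for both kinds of rewards.

Each player uses the grid $\mathcal X=\{\frac1K,\dots,1\}^d$, where $K=\lceil(T/\log^2T)^{1/(kd+2)}\rceil$. Fix a largest room and call one of its members the *captain*. Write a joint aim as $(u,z)$, where $u\in\mathcal U=\mathcal X^m$ belongs to this room and $z\in\mathcal Z=\mathcal X^k$ belongs to the other players.

The algorithm runs in levels $\ell=1,2,\dots$ with
$$\epsilon_\ell=2^{-\ell},\qquad J_\ell=\lceil C_12^\ell\log T\rceil,$$
where $C_1$ is a large constant. It stops after $T$ rounds.

### 4.1 Learning Inside a Room

The captain can *announce* a bit to its room in one round by aiming at $(0,\dots,0)$ or $(1,\dots,1)$. The first coordinate of its action is then almost surely below or above $\frac12$, respectively. Announcing an element of $\mathcal U$ takes exactly $\lceil\log_2|\mathcal U|\rceil=O(\log T)$ rounds. The other players aim at $0$ meanwhile.

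Let $p_u$ be the density of the room's actions when it aims at $u$. Then $p_u\le\kappa:=\|\phi\|_\infty^m$. For each $z$, the captain keeps a candidate set $\mathcal U(z)$, initially $\mathcal U$. The next routine evaluates all candidates from one sample. It changes aim only $J_\ell$ times in $J_\ell^2$ rounds of sampling, which keeps the announcements cheap.

> **Algorithm 1: `Refine`$(z,\ell)$**
>
> 1. Put $J=J_\ell$ and $S_0\equiv\kappa$.
> 2. For $j=1,\dots,J$, the captain picks $u_j\in\mathcal U(z)$ maximizing $\int p_u/S_{j-1}$ and sets $S_j=S_{j-1}+p_{u_j}$. It announces $u_j$, and the team aims at $(u_j,z)$ for $J$ rounds.
> 3. Let $Y_t$ be the captain's reward and $\bar a_t$ its room's actions in these $J^2$ rounds. For each $u\in\mathcal U(z)$, the captain computes
> $$\tilde g(u,z)=\frac1J\sum_tY_t\,\frac{p_u(\bar a_t)}{S_J(\bar a_t)}.$$
> 4. The captain announces a maximizer $\tilde u_\ell(z)$ of $\tilde g(\cdot,z)$. It deletes every candidate whose estimate is more than $2\epsilon_\ell$ below the maximum.

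### 4.2 Coordinating the Rooms

The players must also agree on which $z$ to discard. They do so by finding a player who can visibly change the mean reward. Until such a player is found, all the aims they try turn out to be nearly optimal.

Fix $u^0\in\mathcal U$ and $z^0\in\mathcal Z$. For $z\ne z^0$, obtain $z^-$ by resetting the aim of the last player on which $z$ and $z^0$ differ. The *edges* at level $\ell$ are the following pairs of joint aims, listed in a fixed order:

- $((u^0,z^-),(u^0,z))$ for $z\ne z^0$, owned by the player whose aim differs;
- $((u^0,z),(\tilde u_\ell(z),z))$ for $z\in\mathcal Z$, owned by the captain.

A *block* consists of $J_\ell^2$ rounds at one joint aim. To *send* a bit on an edge $(x,x')$, the team first plays a block at $x$. It then plays a block at $x$ if the bit is $0$, and at $x'$ if the bit is $1$. Only the owner needs to know the bit, except that the captain first announces its bit to its room. A player reads $1$ if its two block averages differ by more than $2\epsilon_\ell$, and reads $0$ otherwise.

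> **Algorithm 2: `mTremble`**
>
> **Stage 1.** For $\ell=1,2,\dots$:
> 1. Run `Refine`$(z,\ell)$ for every $z\in\mathcal Z$.
> 2. For each edge, play a block at each endpoint. The owner marks the edge if its two averages differ by more than $6\epsilon_\ell$. It then sends $1$ on that edge if it marked it, and $0$ otherwise.
> 3. If a $1$ was read, put $\ell_0=\ell$. Call the first such edge the *channel* and its owner the *speaker*, and go to Stage 2.
>
> **Stage 2.** Initially every $z$ is active. For $\ell=\ell_0+1,\ell_0+2,\dots$:
> 1. For each active $z$, run `Refine`$(z,\ell)$ and play a block at $(\tilde u_\ell(z),z)$.
> 2. The speaker keeps those $z$ whose block average is within $4\epsilon_\ell$ of the largest. It sends these decisions on the channel, one bit per active $z$, using the block length and threshold of level $\ell_0$.

**Theorem 6.** *For every tremble density and every partition into rooms, with common or independent rewards, the regret of `mTremble` is*
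$$R_T=O\Big(T^{\frac{kd+1}{kd+2}}(\log T)^{\frac2{kd+2}}\Big).$$

The proof is in Appendix B. Together with Theorem 4 and the bound $R_T^*\ge c\sqrt T$, this gives the last column of the table in the introduction.

## 5 Conclusions

The equivalence in [7] between a team with hidden actions and a single player depends on exact execution. With trembles and a common reward, each player outside the largest room adds $d$ to the effective dimension in the worst case. Problems A and C have the same worst-case exponent, and both are polynomially harder than Problem B. Thus the visibility of actions determines the rate, while the sharing of rewards does not.

Our matching bounds are for the worst bounded density. For a particular density, such as the uniform one, Theorems 3 and 6 leave a gap. Our lower bound also does not cover independent rewards in rooms of intermediate size, where roommates could compare their rewards.

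## Appendix A. Important Lemmas

**Lemma 7.** *Let $o_1,\dots,o_n$ be independent. Let $h(o_1,\dots,o_n)$ satisfy $|h|\le\gamma$ and $\mathbb E[h\mid o_r]=0$ for every $r$. Suppose $n\gamma\le\lambda<1$, and put $p=1/(1-\lambda)$. Then all bounded nonnegative functions $F_r(o_r)$ satisfy*
$$\mathbb E\Big[(1+h)\prod_rF_r\Big]\le\prod_r\|F_r\|_p.$$

**Proof.** The claim is trivial if some $\mathbb EF_r=0$, so normalize $\mathbb EF_r=1$. Put $e_r=\mathbb E|F_r-1|$. Telescoping twice gives
$$\prod_rF_r=1+\sum_r(F_r-1)+\sum_{r<s}(F_r-1)(F_s-1)\prod_{j<r}F_j.$$
The function $h$ is orthogonal to the constant and to the first sum. By independence,
$$\mathbb E\Big[(1+h)\prod_rF_r\Big]\le1+\gamma\sum_{r<s}e_re_s\le\exp\Big(\frac\lambda2\sum_re_r^2\Big).$$
Jensen's inequality under the density $F_r$, followed by Pinsker's inequality, gives
$$\log\mathbb EF_r^p\ge(p-1)\,\mathbb E[F_r\log F_r]\ge(p-1)e_r^2/2.$$
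Dividing by $p$ yields $\log\|F_r\|_p\ge\lambda e_r^2/2$. ∎

The next lemma extends this to $T$ adaptive rounds with no loss in the exponent.

**Lemma 8.** *Let $\rho$ be a product law for $o=(o_0,\dots,o_n)$ and let $P_0=\rho^{\otimes T}$. Under a law $Q$, suppose that the $t$th outcome has conditional $\rho$-density $1+h_t$, where $h_t$ may depend on all earlier outcomes. Assume that, for every past,*
$$|h_t|\le\gamma,\qquad\mathbb E_\rho[h_t\mid o_0,o_r]=0\quad(1\le r\le n).$$
*Let $F=\prod_{r=1}^nF_r$, where $F_r\in[0,1]$ depends only on $(o_{0,t},o_{r,t})_{t\le T}$. If $n\gamma\le\lambda<1$, then*
$$\mathbb E_QF\le(\mathbb E_{P_0}F)^{1-\lambda}.$$

**Proof.** Unmarked expectations are under $P_0$. Let $\mathcal F_t$ be generated by the first $t$ outcomes and the entire sequence $(o_{0,s})_{s\le T}$. Put $\Phi_{r,t}=\mathbb E[F_r\mid\mathcal F_t]$.

Given $\mathcal F_{t-1}$, the variables $o_{1,t},\dots,o_{n,t}$ are independent, and $\Phi_{r,t}$ is a function of $o_{r,t}$ alone. Lemma 7, applied to the functions $\Phi_{r,t}^{1-\lambda}$, gives
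$$\mathbb E\Big[(1+h_t)\prod_r\Phi_{r,t}^{1-\lambda}\Bigm|\mathcal F_{t-1}\Big]\le\prod_r\Phi_{r,t-1}^{1-\lambda}.$$
The density of $Q$ with respect to $P_0$ is $\prod_t(1+h_t)$. Using $F\le F^{1-\lambda}$ and iterating from $t=T$ down to $t=1$, we obtain
$$\mathbb E_QF\le\mathbb E\prod_r\Phi_{r,0}^{1-\lambda}=\mathbb E\big[\mathbb E[F\mid\mathcal F_0]^{1-\lambda}\big]\le(\mathbb EF)^{1-\lambda}.$$
The equality holds because the $F_r$ are independent given $\mathcal F_0$. The last step is Jensen's inequality. ∎

**Lemma 9** ([17, Proposition 5.1]). *Consider a bandit with $N$ arms, means in $[0,1]$ and $1$-subgaussian noise. Suppose the vector of means is within $\varepsilon$, in the sup norm, of a known subspace of dimension $D$. Then phased elimination, a deterministic algorithm, has regret at most $C\big(\sqrt{DT\log(NT)}+\varepsilon T\sqrt D\log T\big)$ for a universal constant $C$.*

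## Appendix B. Regret analysis for `mTremble`

**Lemma 10.** *Let $C_1$ be large enough and let $J_\ell\le T$. Conditionally on the history before a call of `Refine`$(z,\ell)$, with probability at least $1-2T^{-3}$,*
$$|\tilde g(u,z)-g(u,z)|\le\epsilon_\ell\quad\text{for all }u\in\mathcal U(z).$$

**Proof.** Since $p_{u_j}/S_{j-1}\le1$, we have $p_{u_j}/S_{j-1}\le2\log(S_j/S_{j-1})$. All the densities are supported in a cube of volume $2^{md}$, and $S_J\le\kappa(1+J)$. By the greedy choice of $u_j$, every candidate $u$ satisfies
$$J\int\frac{p_u}{S_J}\le\sum_{j=1}^J\int\frac{p_{u_j}}{S_{j-1}}\le2^{md+1}\log(1+J).$$
Thus $\kappa\int p_u/S_J\le\Gamma/J$, where $\Gamma=\kappa2^{md+1}\log(1+T)$.

Let $\mu_z(\bar a)$ be the mean reward given the room's actions $\bar a$, when the other players aim at $z$. Then
$$g(u,z)=\int\mu_zp_u,\qquad\mathbb E\,\tilde g(u,z)=\int\mu_zp_u\frac{S_J-\kappa}{S_J}.$$
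So the bias is at most $\Gamma/J$.

The aims $u_1,\dots,u_J$ are determined at the start of the call. Hence $\tilde g(u,z)$ is a sum of independent terms in $[0,1/J]$. Its variance is at most
$$\frac1J\int\frac{p_u^2(S_J-\kappa)}{S_J^2}\le\frac\kappa J\int\frac{p_u}{S_J}\le\frac\Gamma{J^2}.$$
By Bernstein's inequality, the total error exceeds $(\Gamma+\sqrt{2\Gamma y}+y)/J$ with probability at most $2e^{-y}$. Take $y=(md+3)\log T$ and a union bound over the at most $T^{md}$ candidates. The error is then at most $C\log T/J_\ell$, which is at most $\epsilon_\ell$ when $C_1\ge C$. ∎

**Proof of Theorem 6.** Consider first an ideal run, in which every player is handed each bit that is sent. Define the good event $\mathcal G$ to be that, in this run:

- the conclusion of Lemma 10 holds in every completed call of `Refine`;
- every player's average over every completed level-$\ell$ block is within $\epsilon_\ell$ of its mean.

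There are at most $T$ calls and blocks. By Lemma 10 and Hoeffding's inequality, $P(\mathcal G^c)=O(T^{-2})$. So $\mathcal G^c$ contributes $O(1)$ to the regret, and we assume $\mathcal G$ from now on.

*All bits are read correctly.* When $0$ is sent at level $\ell$, each player's two averages differ by at most $2\epsilon_\ell$. A $1$ is sent only on a marked edge. The values of its endpoints differ by more than $4\epsilon_\ell$, so the averages differ by more than $2\epsilon_\ell$. The same argument applies to the channel, with $\ell=\ell_0$. By induction over the bits, the real run coincides with the ideal one.

*The candidates are good.* Put $g^*(z)=\max_{u\in\mathcal U}g(u,z)$, and let $z^*$ attain $g_K^*=\max_zg^*(z)$. By Lemma 10, a maximizer of $g(\cdot,z)$ is never deleted, and
$$g(\tilde u_\ell(z),z)\ge g^*(z)-2\epsilon_\ell.\tag{6}$$
Every candidate that survives level $\ell-1$ is within $4\epsilon_{\ell-1}$ of $g^*(z)$. So every candidate played at level $\ell$ satisfies
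$$g(u,z)\ge g^*(z)-8\epsilon_\ell.\tag{7}$$
For $\ell=1$ this is trivial.

*Stage 1.* Suppose Stage 1 reaches level $\ell\ge2$. No edge was marked at level $\ell-1$, so the endpoint values of each such edge differ by at most $8\epsilon_{\ell-1}$. Every $(u^0,z)$ is joined to $(\tilde u_{\ell-1}(z^*),z^*)$ by a path of at most $2k+1$ of these edges. By (6),
$$g^*(z)\ge g(u^0,z)\ge g_K^*-(16k+10)\epsilon_{\ell-1}\qquad\text{for all }z.\tag{8}$$
This also holds for $\ell=1$, with $\epsilon_0=1$. By (7) and (8), every aim played at level $\ell$, outside announcements, is within $O(\epsilon_\ell)$ of $g_K^*$. In particular, both endpoints of the channel are within $O(\epsilon_{\ell_0})$ of $g_K^*$.

*Stage 2.* By (6), the speaker's average for $z$ lies in $[g^*(z)-3\epsilon_\ell,\ g^*(z)+\epsilon_\ell]$. So $z^*$ stays active, and every survivor has $g^*(z)\ge g_K^*-8\epsilon_\ell$. For the first level of this stage, use (8) with $\ell=\ell_0$ instead. Together with (7), this shows that every aim played at level $\ell$ is within $O(\epsilon_\ell)$ of $g_K^*$, apart from announcements and uses of the channel.

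*Summation.* Let $T_\ell$ be the number of rounds spent at level $\ell$. Then
$$T_\ell=O(|\mathcal Z|J_\ell^2)=O\big(K^{kd}\epsilon_\ell^{-2}\log^2T\big).$$
The level contains $O(1+T_\ell/J_\ell)$ announcements, each costing $O(\log T)$. It also contains at most $T_\ell/J_\ell^2$ Stage 2 transmissions, since there is at most one for each completed call of `Refine`. Each of these costs $O(\epsilon_{\ell_0}J_{\ell_0}^2)=O(\epsilon_\ell J_\ell^2)$.

The regret of level $\ell$ against $g_K^*$ is therefore $O(\epsilon_\ell T_\ell+\log T)$. There are $O(\log T)$ levels. For any $\epsilon>0$,
$$\sum_\ell\epsilon_\ell T_\ell\le\epsilon T+\sum_{\ell:\,\epsilon_\ell>\epsilon}O\Big(\frac{K^{kd}\log^2T}{\epsilon_\ell}\Big)=\epsilon T+O\Big(\frac{K^{kd}\log^2T}\epsilon\Big).$$
We optimize over $\epsilon$ and add the discretization error $LT/K$. By the choice of $K$,
$$R_T=O\Big(\sqrt{K^{kd}T}\,\log T+\frac TK\Big)=O\Big(T^{\frac{kd+1}{kd+2}}(\log T)^{\frac2{kd+2}}\Big).\qquad∎$$
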